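# Short Proofs for Finite versus Limit Learning of R.E. Languages from Good Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain, Lange and Nessel compared finite and limit identification of indexed families of recursively enumerable languages from good examples. For text examples, the two criteria are equally powerful with class preserving hypothesis spaces, and limit identification is stronger with class comprising ones. For informant examples, limit identification is stronger in both cases. Moreover, class preserving limit identification and class comprising finite identification are incomparable.

This paper gives a simpler, self-contained proof of these statements. The main device is to give each hypothesis one negative example of its own, and to let a discarded hypothesis grow into the complement of that example. Every separating class is defined explicitly, without reference to learning machines. Neither locking sequences nor normal forms for learners are needed.

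*Keywords:* Inductive inference, good examples, hypothesis spaces.

## 1 Introduction

In Gold's model [7], a learner reads an infinite presentation of a language and must eventually settle on a grammar for it. Freivalds, Kinber and Wiehagen [5] proposed a model closer to teaching. A finite set of *good examples* is computed from a description of the target, and the learner must succeed on every correct finite sample that includes them. A *finite* learner answers once, whereas a *limit* learner may revise its answer finitely often. No new data arrive between revisions, so it is natural to ask whether revising helps.

For recursive functions it does [5]. Lange, Nessel and Wiehagen [10] took up the question for indexed families of recursive languages, and Jain, Lange and Nessel [8] settled it for indexed families of r.e. languages. The answer depends on whether the examples are positive only (*text*) or positive and negative (*informant*). It also depends on whether the hypothesis space describes exactly the target class (*class preserving*) or may describe more (*class comprising*). The main result of [8], stated there as Theorems 1 and 7 and Corollary 4, has four parts.

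1. From good text examples, class preserving finite and limit learning are equally powerful.
2. From good text examples, class comprising limit learning is stronger than class comprising finite learning.
3. From good informant examples, limit learning is stronger than finite learning for both kinds of hypothesis space.
4. From good informant examples, class preserving limit learning and class comprising finite learning are incomparable.

We prove all four (Theorem 1 and Corollary 1). The only earlier proofs we know are those of [8]. The proof of the first part there is already short, and we keep it. The other parts rest on three longer arguments, each of which we replace.

For the text separation, [8] uses a general simulation of Gold-style learners, which depends on locking sequences [2] and rearrangement independence [6]. We give a direct learner that reads only the least and the greatest example (Theorem 1(b)). The class is a variant of the one in [8,12], and the halting argument against finite learners is that of [8].

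For the informant separation, [8] runs a stage construction against every learning machine and maintains six properties to obtain a suitable class. We define the class by one formula (Theorem 2). It contains the graphs of all total recursive functions, so the short classical argument against behaviourally correct learning [1,4] applies. We include that argument. Choosing the least consistent program goes back to [7], and the limit learnability of all total recursive functions from good examples is due to [5]. Witnesses for minimal programs and the spoiling of wrong hypotheses appear in [8, Lemma 3]. There, a spoiled hypothesis is pushed out of the target class, which class preserving learning forbids. The new step is to spoil a hypothesis so that it remains learnable and can stay in the class.

For the remaining half of the incomparability, [8, Theorem 2] uses a nine-step diagonalization with six cases. We show instead that good examples for a fixed class of singletons and pairs would decide the finiteness problem with two queries to the halting problem (Theorem 3). Coding an arithmetical set by singletons and pairs is a familiar device; compare the work of Jain, Stephan and Ye [9] on hypothesis spaces for r.e. classes.

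## 2 Preliminaries

We follow [11] for recursion theory. Let $N=\{0,1,2,\dots\}$. Intervals are intervals of $N$, the symbol $\subset$ denotes proper inclusion, and finite sets are given by canonical indices. We use Cantor's pairing function, so $\langle x,y\rangle\ge x$.

Let $\varphi_0,\varphi_1,\dots$ be a standard numbering of the partial recursive functions. Let $W_k$ be the domain of $\varphi_k$, and let $K=\{k\mid k\in W_k\}$. We use two textbook facts [11]: the complement of $K$ is not r.e., and $\{k\mid W_k\text{ is finite}\}$ is not recursive in $K$.

A *hypothesis space* is a uniformly r.e. sequence $(H_i)_{i\in N}$ of subsets of $N$. A class is *indexable* if it equals $\{H_i\mid i\in N\}$ for some hypothesis space.

An *informant* for $L$ lists all natural numbers, each labelled according to whether it belongs to $L$. The *canonical* informant lists them in increasing order. An *informant sample* $\tau$ is a finite initial segment of an informant. Its positively and negatively labelled numbers form the sets $\mathrm{Pos}(\tau)$ and $\mathrm{Neg}(\tau)$. A *text sample* $\tau$ is a finite sequence of numbers and pause symbols, and $\mathrm{Pos}(\tau)$ is the set of numbers in it.

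**Definition 1** ([3]). An indexable class $\mathcal L$ is in *InfBc* if there are a hypothesis space and a partial recursive $M$ with the following property. For every $L\in\mathcal L$ and every informant for $L$, the machine $M$ outputs an index of $L$ on all but finitely many initial segments.

The *language conjectured* by $M$ on $\tau$ is $H_{M(\tau)}$, or $\emptyset$ if $M(\tau)$ is undefined. It is r.e. uniformly in $\tau$.

## 3 Learning from good examples

The following definitions are those of [8], stated for all eight criteria at once.

**Definition 2.** Let $\mathcal L$ be indexable, and let $(H_i)$ be a hypothesis space containing every member of $\mathcal L$. *Good informant examples* are given by total recursive maps $G_p,G_n$ from $N$ to finite sets such that $G_p(i)\subseteq H_i$ and $G_n(i)\cap H_i=\emptyset$ whenever $H_i\in\mathcal L$. A sample $\tau$ is *adequate for $i$* if $H_i\in\mathcal L$ and
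$$G_p(i)\subseteq \mathrm{Pos}(\tau)\subseteq H_i,\qquad G_n(i)\subseteq \mathrm{Neg}(\tau)\subseteq N\setminus H_i .$$
For *good text examples*, use text samples and omit $G_n$ and $\mathrm{Neg}$.

**Definition 3.** A *finite learner* is a partial recursive $M$ such that $M(\tau)$ is an index of $H_i$ whenever $\tau$ is adequate for $i$. A *limit learner* computes guesses $M(\tau,0),M(\tau,1),\dots$ that converge to an index of $H_i$ whenever $\tau$ is adequate for $i$.

*CTxtGFin* and *CTxtGEx* consist of the indexable classes that have a finite, respectively limit, learner for some hypothesis space and some good text examples. *CInfGFin* and *CInfGEx* are defined likewise with informant examples. Writing *P* for *C* adds the requirement $\mathcal L=\{H_i\mid i\in N\}$.

Each *P*-type is contained in the corresponding *C*-type, and each *Fin*-type in the corresponding *Ex*-type. We need two more immediate observations.

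**Proposition 1.**
(a) *If a finite or limit learner exists and some sample is adequate for both $i$ and $j$, then $H_i=H_j$.*
(b) $\mathit{CInfGFin}\subseteq \mathit{InfBc}$.

*Proof.* For (a), the learner's final answer on that sample is an index of both sets. For (b), all sufficiently long initial segments of an informant for $H_i\in\mathcal L$ are adequate for $i$. $\square$

## 4 Results for good text examples

**Theorem 1.**
(a) $\mathit{PTxtGFin}=\mathit{PTxtGEx}$.
(b) $\mathit{CTxtGFin}\subset \mathit{CTxtGEx}$. *The separation is witnessed by a uniformly recursive family of languages.*

*Proof.* (a) Keep the hypothesis space and good examples of a class preserving limit learner. On input $\tau$, search for a $j$ with $G_p(j)\subseteq \mathrm{Pos}(\tau)\subseteq H_j$, and output the first one found. This condition is r.e. If $\tau$ is adequate for $i$, the search halts because $i$ qualifies. Since $H_j\in\mathcal L$, the sample is also adequate for $j$. Proposition 1(a) gives $H_j=H_i$.

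(b) Let $T(k)$ be the running time of $\varphi_k(k)$, with $T(k)=\infty$ for $k\notin K$. Call $(k,y)$ *early* if $k\le y<T(k)<\infty$, and put
$$\mathcal L=\{[k,\infty)\mid k\in N\}\ \cup\ \{[k,y]\mid (k,y)\text{ is early}\}.$$
The early pairs form an r.e. set, so $\mathcal L$ has a uniformly recursive indexing.

We first give a limit learner. For each $k\le y$, take the two hypotheses
$$[k,y]\qquad\text{and}\qquad R_{k,y}=\{x\ge k\mid \text{not }(y<T(k)<x)\},$$
both with good examples $\{k,y\}$. These sets are uniformly recursive. If $(k,y)$ is early, then $R_{k,y}=[k,T(k)]\notin\mathcal L$. Otherwise $R_{k,y}=[k,\infty)$. For fixed $k$, the second case holds for all large $y$, so the space contains every member of $\mathcal L$.

On a sample with least element $k$ and greatest element $y$, guess $R_{k,y}$. Switch to $[k,y]$ if $(k,y)$ turns out to be early. If the sample is adequate for a hypothesis $[k,z]\in\mathcal L$, then $y=z$ and the switch occurs. If it is adequate for $R_{k,z}\in\mathcal L$, then $(k,z)$ is not early and $y\ge z$. Hence $(k,y)$ is not early either, and the first guess is final and correct. Thus $\mathcal L\in\mathit{CTxtGEx}$.

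Now suppose that $\mathcal L$ has a finite learner, in any hypothesis space. Let $U_{k,y}$ be the language it conjectures on $k,k+1,\dots,y$. We claim that
$$k\notin K\iff(\exists y\ge k)\,[\,y<T(k)\text{ and }y+1\in U_{k,y}\,].$$
For large $y$ the sample is adequate for a fixed index of $[k,\infty)$, which gives the forward implication. If $k\in K$ and $k\le y<T(k)$, then $[k,y]\in\mathcal L$. Its complete listing is adequate for any of its indices, so $U_{k,y}=[k,y]$ and the right side fails. The claim makes the complement of $K$ r.e., a contradiction. $\square$

## 5 Results for good informant examples

We begin with the class on which limit learners have the advantage. As in [8], it lies even outside *InfBc*.

**Theorem 2.** $\mathit{PInfGEx}\setminus \mathit{InfBc}\ne\emptyset$.

*Proof.* Code the graph of a partial function $f$ by the set of even numbers
$$\Gamma(f)=\{2\langle x,f(x)\rangle\mid f(x)\text{ is defined}\},$$
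and let $A_e=\Gamma(\varphi_e)$. Effectively list, without repetition, all pairs $(e,S)$ with $S$ a finite subset of $A_e$. Write the list as $(e_0,S_0),(e_1,S_1),\dots$. Call $i$ *spoiled* if $S_i\subseteq A_e$ for some $e<e_i$. This is an r.e. property. Define
$$H_i=\begin{cases}N\setminus\{2i+1\}&\text{if $i$ is spoiled},\\ A_{e_i}&\text{otherwise},\end{cases}\qquad G_p(i)=S_i,\qquad G_n(i)=\{2i+1\}.$$
Since $A_{e_i}\subseteq N\setminus\{2i+1\}$, we can enumerate $H_i$ by enumerating $A_{e_i}$ and passing to the larger set if $i$ is found to be spoiled. The good examples are correct in either case. Let $\mathcal L=\{H_i\mid i\in N\}$.

*Claim 1.* $\mathcal L\in\mathit{PInfGEx}$.

On input $\tau$, the learner follows two rules.

1. If $\mathrm{Neg}(\tau)$ has the form $\{2j+1\}$, always guess $j$.
2. Otherwise, at time $t$, guess the least $j\le t$ with $S_j=\mathrm{Pos}(\tau)$ that has not been found spoiled within $t$ steps. Guess $0$ if there is none.

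Let $\tau$ be adequate for $i$, so that $2i+1\in\mathrm{Neg}(\tau)$. If rule 1 applies, it outputs $i$. If rule 2 applies, then $H_i$ omits at least two numbers. Hence $i$ is unspoiled and $S_i\subseteq\mathrm{Pos}(\tau)\subseteq A_{e_i}$. It follows that $e_i$ is the least $e$ with $\mathrm{Pos}(\tau)\subseteq A_e$. So there is exactly one unspoiled $j$ with $S_j=\mathrm{Pos}(\tau)$, namely the position of $(e_i,\mathrm{Pos}(\tau))$ in the list. The guesses converge to this $j$, and $H_j=A_{e_i}=H_i$.

*Claim 2.* $\Gamma(f)\in\mathcal L$ for every total recursive $f$.

Let $e$ be the least program for $f$. As $f$ is total, no $A_d$ with $d<e$ contains $\Gamma(f)$. Form $S$ by choosing one element of $\Gamma(f)\setminus A_d$ for each $d<e$. The position $i$ of $(e,S)$ is unspoiled, so $H_i=\Gamma(f)$.

*Claim 3.* $\mathcal L\notin\mathit{InfBc}$.

This is the classical argument for functions [1,4]. Suppose $M$ *InfBc*-identifies $\mathcal L$. A string $\alpha=f(0)\dots f(n-1)$ effectively determines the first $n$ entries of the canonical informant for $\Gamma(f)$, because $2\langle x,y\rangle<n$ implies $x<n$. Let $U_\alpha$ be the language that $M$ conjectures on these entries.

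By Claim 2, $M$ identifies $\Gamma(\alpha0^\infty)$ for every $\alpha$. Hence a dovetailed search always finds an $m$ with
$$2\langle|\alpha|+m,0\rangle\in U_{\alpha0^m}.$$
Start with the empty string and repeatedly replace $\alpha$ by $\alpha0^m1$. This defines a total recursive $g$. In each round, with $n=|\alpha|+m$, the conjecture after $n$ entries contains $2\langle n,0\rangle$, although $g(n)=1$. Thus $M$ errs infinitely often on the canonical informant for $\Gamma(g)$. But $\Gamma(g)\in\mathcal L$ by Claim 2, a contradiction. $\square$

For the opposite direction, languages with at most two elements suffice.

**Theorem 3.** *Let $X=\{k\mid W_k\text{ is finite}\}$. Then*
$$\mathcal P=\{\{2k,2k+1\}\mid k\in N\}\ \cup\ \{\{2k\}\mid k\in X\}$$
*belongs to $\mathit{CInfGFin}\setminus\mathit{PInfGEx}$.*

*Proof.* To index $\mathcal P$, list all the pairs $\{2k,2k+1\}$. In addition, for each $k$ and $t$, list the set that contains $2k$ and receives $2k+1$ if $W_k$ enumerates a number greater than $t$.

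For finite learning, use the canonical list of all finite sets as hypothesis space, with $G_p(i)=H_i$ and $G_n(i)=\emptyset$. The learner outputs the index of $\mathrm{Pos}(\tau)$.

Suppose now that $(H_i)$, $G_p$ and $G_n$ witness $\mathcal P\in\mathit{PInfGEx}$. Fix $k$. Since the space is class preserving, each $H_i$ containing $2k$ is $\{2k\}$ or $\{2k,2k+1\}$, and the singleton occurs exactly when $k\in X$. Ask the oracle $K$ whether
$$(\exists j)\,[\,2k+1\in H_j\setminus G_p(j)\,].$$

*Case 1: There is no such $j$.* Then every index of the pair has $2k+1$ as a positive good example, and no index of the singleton does. Hence
$$k\in X\iff(\exists i)\,[\,2k\in H_i\text{ and }2k+1\notin G_p(i)\,].$$

*Case 2: There is such a $j$.* Then $H_j$ is the pair and $G_p(j)\subseteq\{2k\}$. Every index $i$ of the singleton must have $2k+1\in G_n(i)$. Otherwise a sample with positive part $\{2k\}$ and negative part $G_n(i)\cup G_n(j)$ would be adequate for both $i$ and $j$, contrary to Proposition 1(a). No index of the pair has $2k+1$ as a negative good example. Hence
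$$k\in X\iff(\exists i)\,[\,2k\in H_i\text{ and }2k+1\in G_n(i)\,].$$

All three existential conditions are r.e. in $k$. So two queries to $K$ decide whether $k\in X$, a contradiction. $\square$

**Corollary 1.** *The types CInfGFin and PInfGEx are incomparable, and*
$$\mathit{PInfGFin}\subset\mathit{PInfGEx}\subset\mathit{CInfGEx},\qquad \mathit{PInfGFin}\subset\mathit{CInfGFin}\subset\mathit{CInfGEx}.$$

*Proof.* Theorem 2 and Proposition 1(b) give $\mathit{PInfGEx}\not\subseteq\mathit{CInfGFin}$, and Theorem 3 gives the reverse non-inclusion. Both types contain *PInfGFin* and are contained in *CInfGEx*. Equality in any of these four inclusions would make them comparable. $\square$

## 6 Concluding remarks

Theorem 1 and Corollary 1 establish the four statements of the introduction. The proofs also show how few examples the separations need. In Theorem 1(b), the limit learner uses at most two good examples and one mind change. In Theorem 2, each hypothesis has a single negative good example.

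The class $\mathcal L$ of Theorem 2 even lies in *CTxtGEx*. To see this, let $H'_{2i}$ be $N$ if $i$ is spoiled and $A_{e_i}$ otherwise, with good examples $S_i$. Let $H'_{2i+1}=N\setminus\{2i+1\}$, with its elements up to $2i+3$ as good examples. This space contains every member of $\mathcal L$. If the sample contains an odd number, output the least odd number missing from it; this handles the odd indices. Otherwise output twice the guess of rule 2. Since $N\notin\mathcal L$, a sample can be adequate for $2i$ only if $i$ is unspoiled, and then the argument of Claim 1 applies.

This recovers the further result $\mathit{CTxtGEx}\not\subseteq\mathit{InfBc}$ of [8, Theorem 8]. A learner can ignore negative data, so $\mathit{CTxtGFin}\subseteq\mathit{CInfGFin}\subseteq\mathit{InfBc}$. Thus one class witnesses all three separations of limit from finite learning. The intervals of Theorem 1(b) are needed only to obtain the text separation with a uniformly recursive family.

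## References

[1] J.M. Barzdin, Two theorems on the limiting synthesis of functions, in: *Theory of Algorithms and Programs*, Vol. 1 (Latvian State University, Riga, 1974) 82–88 (in Russian).

[2] L. Blum and M. Blum, Toward a mathematical theory of inductive inference, *Information and Control* **28** (1975) 125–155.

[3] J. Case and C. Lynes, Machine inductive inference and language identification, in: *Proc. 9th ICALP*, Lecture Notes in Computer Science, Vol. 140 (Springer, 1982) 107–115.

[4] J. Case and C. Smith, Comparison of identification criteria for machine inductive inference, *Theoretical Computer Science* **25** (1983) 193–220.

[5] R. Freivalds, E.B. Kinber and R. Wiehagen, On the power of inductive inference from good examples, *Theoretical Computer Science* **110** (1993) 131–144.

[6] M.A. Fulk, Prudence and other conditions on formal language learning, *Information and Computation* **85** (1990) 1–11.

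[7] E.M. Gold, Language identification in the limit, *Information and Control* **10** (1967) 447–474.

[8] S. Jain, S. Lange and J. Nessel, On the learnability of recursively enumerable languages from good examples, *Theoretical Computer Science* **261** (2001) 3–29. Preliminary version: Learning of r.e. languages from good examples, *Proc. ALT 1997*.

[9] S. Jain, F. Stephan and N. Ye, Prescribed learning of r.e. classes, Technical Report TR10/07, School of Computing, National University of Singapore, 2007.

[10] S. Lange, J. Nessel and R. Wiehagen, Learning recursive languages from good examples, *Annals of Mathematics and Artificial Intelligence* **23** (1998) 27–52.

[11] H. Rogers, *Theory of Recursive Functions and Effective Computability* (McGraw-Hill, New York, 1967).

[12] T. Zeugmann and S. Lange, A guided tour across the boundaries of learning recursive languages, in: *Algorithmic Learning for Knowledge-Based Systems*, Lecture Notes in Artificial Intelligence, Vol. 961 (Springer, 1995) 190–258.
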